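# Sparse Designs for Zero-Error Non-adaptive Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies non-adaptive Quantitative Group Testing (QGT), in which at most $K$ of $N$ items are defective and each test counts the defective items in a chosen group. We give a deterministic design that identifies *every* defective set using
$$m\le(2+o(1))\frac{K\log N}{\log \Delta}$$
tests, where each item takes part in at most $\Delta$ tests and each test contains at most $\Delta N/K$ items. The result holds whenever $2^{(\log K)^{0.99}}\le\Delta\le K$ and $\log N=\Delta^{o(1)}$. The design is built in polynomial time and decoded deterministically in time $K^{1+o(1)}$. For $K=N^{o(1)}$, the leading constant is optimal at every such $\Delta$, even among schemes that may err with vanishing probability. For $K=N^\theta$ and $\Delta=K$, the design uses at most $(2/\theta+o(1))K$ tests. When $\theta<1/2$, this is below the best known zero-error bound, $(4+o(1))\frac{1-\theta}{\theta}K$, which is non-constructive.

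## I. Introduction

In Quantitative Group Testing (QGT), a population of $N$ items contains an unknown set of at most $K$ defective items. A test selects a group of items and returns the number of defective ones in it. The aim is to find the defective set with few tests. We consider *non-adaptive* schemes, which fix all groups before any result is seen.

Two guarantees are common. Under the *probabilistic guarantee*, a uniformly random set of $K$ defective items must be recovered with probability tending to one. Under the *perfect*, or zero-error, guarantee, one design must work for every defective set.

Our starting point is the main theorem of Karimi, Kazemi, Heidarzadeh, Narayanan and Sprintson [1]. It states that sparse graph codes with BCH signatures give the probabilistic guarantee with about $1.19K\log(N/K)$ tests. We strengthen the guarantee to perfect recovery and reduce the number of tests by an unbounded factor. We also determine how that number depends on the sparsity of the design.

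### A. Related Work and Applications

QGT is also known as coin weighing with a spring scale, and its zero-error designs are signature codes for the adder channel. Every non-adaptive scheme needs $(2-o(1))K\log(N/K)/\log K$ tests [2].

For the probabilistic guarantee and $K=N^\theta$, random designs attain this bound under exhaustive search [3], [4]. Hahn-Klimroth and Müller [5] obtained $O(K)$ tests with polynomial-time decoding, and the constant was lowered to $2(1+\sqrt\theta)^2/\theta$ in [6]. Soleymani and Javidi [7] gave a faster concatenated scheme within a factor $O(\log\log K)$ of the lower bound.

For the perfect guarantee, the best published upper bound known to us is $(4+o(1))K\log(N/K)/\log K$ [8], [9]. It comes from random coding and has no efficient decoder. Binary BCH codes are efficiently decodable but need about $K\log N$ tests. Limits on tests per item and items per test have been studied for Boolean group testing [10], [11].

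### B. Connection with Matrix Rigidity

Our design computes power sums of the labels of the defective items, an idea that goes back to Bose and Chowla [12]. To compute them with few binary tests, we first factor a Vandermonde matrix through a sparse matrix with almost the same number of rows. Such factorizations are closely related to non-rigidity [13].

Two ingredients of this step are adapted from earlier work. The reduction to a small grid (Lemma 6) follows the substitution and interpolation methods for polynomial evaluation in [14], [15]. Lemma 7 is a version of the theorem of Dvir and Liu [16] that Toeplitz matrices are not rigid. It follows their use of smooth shifted primes, together with the treatment of Kronecker products in [17], [18]. We prove it in full because our field grows with $N$.

We then simulate large integer weights by binary tests, as in the detecting matrices of Lindström [19] and Bshouty [20]. Those matrices give triangular systems, whose cross terms are removed once individual items have been identified. Here no item is identified until the last step, so we construct signatures that have no cross terms (Lemma 3).

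### C. Main Contributions

We construct a zero-error design with at most $(2+o(1))K\log N/\log\Delta$ tests, where $\Delta$ bounds the number of tests per item (Theorem 1). Its decoder is deterministic and runs in almost linear time (Theorem 2). For $K=N^{o(1)}$, a matching converse (Theorem 3) gives the exact first-order trade-off between sparsity and number of tests. In this range, perfect recovery costs no more than probabilistic recovery, to first order.

## II. Problem Setup and Notation

Logarithms are to base 2, and vectors and matrices are in bold. We write $[n]=\{1,\dots,n\}$, $\mathbf e_b$ for a standard basis vector, and $\otimes$ for the Kronecker product. The *weight* of a vector is its number of non-zero entries.

A design is a matrix $\mathbf A\in\{0,1\}^{m\times N}$. If $\mathbf x\in\{0,1\}^N$ indicates the defective items, the test results are $\mathbf y=\mathbf A\mathbf x$, computed over the integers. The design is *$\Delta$-sparse* if every column has weight at most $\Delta$ and every row has weight at most $\Delta N/K$.

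All asymptotic statements refer to the regime
$$K\to\infty,\qquad 2^{(\log K)^{0.99}}\le\Delta\le K\le N,\qquad \log N=\Delta^{o(1)}.\tag{1}$$
This includes $K=N^\theta$ and $\Delta=K^\gamma$ for all fixed $\theta\in(0,1)$ and $\gamma\in(0,1]$. For $\Delta=K$, it only requires $K$ to grow faster than every power of $\log N$.

Running times are for a random-access machine. The decoder may read tables that are produced together with the design.

## III. Proposed Algorithm

### A. Power sums and binary signatures

Each item will receive a label in a prime field $\mathbb F_p$. Let
$$\mathbf V=(a^j)_{0\le j\le K,\ a\in\mathbb F_p},\qquad 0^0=1.$$
If $\mathbf 1_S$ is the indicator of $S\subseteq\mathbb F_p$, then $\mathbf V\mathbf 1_S$ lists the power sums $\sigma_j=\sum_{a\in S}a^j$.

**Example 1.** Let $p=7$, $K=2$ and $S=\{2,3\}$. Then $(\sigma_0,\sigma_1,\sigma_2)=(2,5,6)$. The two labels have sum $5$ and product $(\sigma_1^2-\sigma_2)/2=6$, so they are the roots of $Z^2-5Z+6$.

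The scheme uses three lemmas to turn $\mathbf V$ into a binary matrix. Lemma 1 is proved in Section VI, and all other lemmas are proved in the appendix.

**Lemma 1.** *There are a prime $p$ with $2N<p\le N^{1+o(1)}$ and a factorization $\mathbf V=\mathbf B\mathbf H$ over $\mathbb F_p$ such that:*

1. *$\mathbf H$ has between $K$ and $(1+o(1))K$ rows;*
2. *every column of $\mathbf H$ has weight at most $\ell=\Delta^{o(1)}$;*
3. *$\mathbf B$ can be applied to a vector in time $K^{1+o(1)}$.*

*These objects can be computed in time $N^{O(1)}$.*

The next lemma replaces field elements by small integers. It treats $r$ elements together, because rounding up the number of digits of each element separately would change the leading constant.

**Lemma 2.** *Let $2\le q<p$ and $r\ge2$ be integers. There are $d\le r(\log p+1)/\log q+1$ and $\mathbf E\in\mathbb Z^{r\times d}$ such that every $\mathbf u\in\mathbb F_p^r$ equals $\mathbf E\mathbf w \bmod p$ for some $\mathbf w\in\{0,\dots,dq\}^d$. Both $\mathbf E$ and $\mathbf w$ can be computed in time polynomial in $r\log p$.*

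The third lemma shows that $2^n$ binary tests can compute almost $2^n$ separate weighted sums, with weights up to almost $2^{n/2}$.

**Lemma 3.** *For large $n$, there are a set $\mathcal B$ with $(1-o(1))2^n\le|\mathcal B|\le2^n$, an integer $Q=2^{n/2-o(n)}$, a matrix $\boldsymbol\Psi\in\mathbb Z^{\mathcal B\times 2^n}$, and signatures $\mathbf f(b,w)\in\{0,1\}^{2^n}$ such that*
$$\boldsymbol\Psi\,\mathbf f(b,w)=w\,\mathbf e_b\qquad\text{for all } b\in\mathcal B,\ w\in\{0,\dots,Q\}.\tag{2}$$
*They can be computed in time $2^{O(n)}$, and applying $\boldsymbol\Psi$ takes $O(n2^n)$ additions and subtractions.*

### B. Encoding algorithm

Take $p$, $\mathbf H$ and $\ell$ from Lemma 1, and let $r=\lceil\log K\rceil$. Pad $\mathbf H$ with fewer than $r$ zero rows and divide its rows into $M$ groups of size $r$. Then
$$K/r\le M\le(1+o(1))K/r.$$

Form a bipartite graph whose left nodes are the elements of $\mathbb F_p$ and whose right nodes are the groups. Let $\mathbf u_{a,i}\in\mathbb F_p^r$ be the part of column $a$ in group $i$, and join $a$ to $i$ when $\mathbf u_{a,i}\ne\mathbf 0$. Every left degree is at most $\ell$.

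Set
$$d_0=3r\lceil\log p\rceil,\qquad n=\Big\lfloor\log\frac{\Delta}{\ell^2d_0^2}\Big\rfloor,\qquad q=\lfloor Q/d_0\rfloor,\qquad J=\lceil M/|\mathcal B|\rceil,$$
where $Q$ and $\mathcal B$ come from Lemma 3. Since $\ell$ and $d_0$ are $\Delta^{o(1)}$ and $\Delta\le K$, we have
$$n=(1-o(1))\log\Delta,\qquad \log q=\big(\tfrac12-o(1)\big)\log\Delta,\qquad J\ge\frac{K}{r2^n}\ge\ell^2d_0.\tag{3}$$

Apply Lemma 2, which gives $d\le d_0$. For each edge $(a,i)$ we obtain $\mathbf w_{a,i}\in\{0,\dots,Q\}^d$ with $\mathbf E\mathbf w_{a,i}\equiv\mathbf u_{a,i}\pmod p$.

Next, we assign the right nodes to distinct *slots* $(j,b)\in[J]\times\mathcal B$. We call $j$ the *block* of the slot. A left node is *usable* if its neighbors lie in pairwise different blocks.

**Lemma 4.** *If $J\ge\ell^2$, an assignment with at least $p/2$ usable left nodes can be found in time $N^{O(1)}$.*

Since $p>2N$, we can label the items with $N$ distinct usable left nodes.

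For every $(j,t)\in[J]\times[d]$, create a batch of $2^n$ tests. If the item labeled $a$ has a neighbor $i$ in a slot $(j,b)$, its column in this batch is $\mathbf f\big(b,(\mathbf w_{a,i})_t\big)$. If it has no neighbor in block $j$, its column in this batch is zero. Because $a$ is usable, this defines a binary matrix.

Finally, let $\Gamma=\lfloor\Delta N/K\rfloor$. Split every test with more than $\Gamma$ items into the fewest possible disjoint tests of size at most $\Gamma$. The result is the design $\mathbf A$.

### C. Decoding algorithm

Let $S$ be the set of labels of the defective items. The decoder performs five steps.

1. Add the results of split tests, obtaining the result vector $\mathbf y_{j,t}$ of each batch.
2. For each right node $i$, with slot $(j,b)$, form $\mathbf z_i=\big((\boldsymbol\Psi\mathbf y_{j,t})_b\big)_{t\in[d]}$.
3. Stack the vectors $\mathbf E\mathbf z_i\bmod p$, drop the padding, and multiply by $\mathbf B$.
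4. Treat the result as the power sums of $S$, and recover $S$ by Lemma 5 below.
5. Find the corresponding items in the sorted list of labels.

**Lemma 5.** *After preprocessing in time $p^{O(1)}$, every $S\subseteq\mathbb F_p$ with $|S|\le K<p$ can be recovered from $\mathbf V\mathbf 1_S$ deterministically in time $K(\log p)^{O(1)}$.*

## IV. Main Results

Theorem 1 bounds the number of tests, Theorem 2 gives the computational cost, and Theorem 3 is the converse. All three are proved in Section V.

**Theorem 1.** *In the regime (1), for all sufficiently large $K$, the proposed design is $\Delta$-sparse and the decoder recovers every set of at most $K$ defective items. The number of tests satisfies*
$$m\le(2+o(1))\frac{K\log N}{\log\Delta}.$$

**Theorem 2.** *The design and the decoder's tables can be computed deterministically in time $N^{O(1)}$. Decoding is deterministic and takes time $K^{1+o(1)}$.*

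**Theorem 3.** *Assume (1) and $K/N\to0$. Suppose that a design satisfies at least one of the two constraints in the definition of $\Delta$-sparsity, and that some decoder achieves the probabilistic guarantee with it. Then*
$$m\ge(2-o(1))\frac{K\log(N/K)}{\log\Delta}.$$

If $K=N^{o(1)}$, the two bounds agree. The minimum number of tests of a $\Delta$-sparse design is then $(2+o(1))K\log(N/K)/\log\Delta$ under either guarantee. For $\Delta=K$ the row constraint is vacuous, so the converse applies to all designs.

## V. Proofs of Main Theorems

### A. Proof of Theorem 1

We first check correctness. The vector $\mathbf y_{j,t}$ is the sum of the columns of the defective items in batch $(j,t)$. By (2),
$$\mathbf z_i=\sum_{a\in S:\ a\text{ adjacent to }i}\mathbf w_{a,i},\qquad\text{so}\qquad \mathbf E\mathbf z_i\equiv\sum_{a\in S}\mathbf u_{a,i}\pmod p.$$
These identities hold however many defective items are adjacent to $i$. Step 3 therefore returns $\mathbf B\mathbf H\mathbf 1_S=\mathbf V\mathbf 1_S$, and Lemma 5 recovers $S$.

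Each item occurs in at most $\ell d$ batches, and hence in at most $\ell d2^n\le\Delta/d_0$ tests. Splitting leaves the column weights unchanged and enforces the row constraint. Thus $\mathbf A$ is $\Delta$-sparse.

It remains to count the tests. By (3), $J\to\infty$, so $J2^n=(1+o(1))M$. Before splitting, the number of tests is
$$Jd2^n\le(1+o(1))\frac Kr\Big(\frac{r(\log p+1)}{\log q}+1\Big)=(2+o(1))\frac{K\log N}{\log\Delta}.$$
The matrix has at most $N\Delta/d_0$ ones, so splitting adds at most $N\Delta/(d_0\Gamma)\le2K/d_0=o(K)$ tests. This is negligible because $\log N\ge\log\Delta$. ∎

### B. Proof of Theorem 2

The constructions in Lemmas 1–5 are deterministic and take time $N^{O(1)}$, since $2^n\le K$ and $p\le N^{1+o(1)}$.

All numbers handled by the decoder have $K^{o(1)}$ bits, and $m\le K^{1+o(1)}$. Steps 1 and 2 use $O(nm)$ arithmetic operations. The multiplications by $\mathbf E$ use $O(Mrd)\le K^{1+o(1)}$ operations. Applying $\mathbf B$ and recovering $S$ take time $K^{1+o(1)}$ by Lemmas 1 and 5. Step 5 consists of at most $K$ binary searches. ∎

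### C. Proof of Theorem 3

We use the classical entropy argument [2], keeping track of the variances. Let the defective set be a uniformly random $K$-subset. The result of a test of size $n_i$ is hypergeometric, with variance at most $Kn_i/N$.

Let $\bar v$ be the average variance over the tests. The row constraint gives $\bar v\le\Delta$, and the column constraint gives $\bar v\le K\Delta/m$. In either case, $\bar v+1\le2\Delta(1+K/m)$.

An integer random variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)\le\frac12\log(18(v+1))$. Subadditivity and concavity give
$$H(\mathbf y)\le\frac m2\log(36\Delta)+\frac m2\log\Big(1+\frac Km\Big)\le\frac m2\log(36\Delta)+K.$$
By Fano's inequality, $H(\mathbf y)\ge(1-o(1))\log\binom NK\ge(1-o(1))K\log(N/K)$. The theorem follows because $N/K\to\infty$ and $\Delta\to\infty$. ∎

## VI. Evaluation of the Left Degree $\ell$

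This section proves Lemma 1. Set
$$c=\lceil(\log K)^{1/70}\rceil,\quad g=\lceil(\log K)^{59/70}\rceil,\quad s=cg,\quad h=\lceil(K+1)^{1/s}\rceil,\quad\lambda=\log h.$$
Then
$$c\sim\lambda^{0.1},\quad g\sim\lambda^{5.9},\quad s\sim\lambda^6,\quad\log K\sim\lambda^7,\quad\log\Delta\ge(1-o(1))\lambda^{6.93}.\tag{4}$$
Since $s=o(h)$, we have $K<h^s\le(K+1)\big(\frac h{h-1}\big)^s=(1+o(1))K$. Put $D=sh$ and $R=\lfloor D\lambda^5\rfloor+1$, so that $h\le R\le h\lambda^{O(1)}$.

**Choice of the field.** We use two published results.

- *Baker and Harman [21].* There is a constant $C$ such that, for all large $X$, at least $X/(\log X)^C$ primes $\pi\le X$ have the property that every prime factor of $\pi-1$ is at most $X^{0.3}$.
- *Linnik's theorem in quantitative form [22, Theorem 2].* For all large $\mu$ and all $x\ge\mu^8$, the number of primes $p\le x$ with $p\equiv1\pmod\mu$ is $\Omega\big(x/(\mu^{3/2}\log x)\big)$.

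With $X=\lambda^{1.1}$, the first result supplies more than $2\lambda$ primes. Multiply distinct ones until their product $P=\pi_1\cdots\pi_k$ first reaches $2R$. Then $k\le\lceil\log 2R\rceil\le2\lambda$ and $P\le2RX\le h\lambda^{O(1)}$.

Let $\mu=\prod_i\pi_i(\pi_i-1)$, so that $P\le\mu\le P^2=K^{o(1)}$. With $x=N\mu^2\log^2N$, the second result supplies more than $2N$ primes. Hence there is a prime $p\equiv1\pmod\mu$ with $2N<p\le N^{1+o(1)}$, and direct search finds it in time $N^{O(1)}$. Note that $R<p$.

**Reduction to a grid.** Write $(a)_e=a(a-1)\cdots(a-e+1)$. For $\mathbf a\in\mathbb Z^s$, define
$$\boldsymbol\nu(\mathbf a)=\bigotimes_{i=1}^s\big((a_i)_e\big)_{0\le e<h}.$$
Its entries are polynomials in $\mathbf a$ of total degree less than $D$.

**Lemma 6.** *For every $\mathbf a\in\{0,\dots,p-1\}^s$, the vector $\boldsymbol\nu(\mathbf a)$ is an integer combination of at most $2^{O(\lambda^6)}\log^4p$ vectors $\boldsymbol\nu(\mathbf b)$ with $\mathbf b\in\{0,\dots,R-1\}^s$. The coefficients modulo $p$ can be computed in time $N^{O(1)}$.*

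Let $\mathbf T$ be the $h\times R$ Toeplitz matrix over $\mathbb F_p$, indexed from zero, whose $(e,b)$ entry is $1/(b-e)!$ for $b\ge e$ and $0$ otherwise. For a grid point $\mathbf b$, the vector $\boldsymbol\nu(\mathbf b)$ modulo $p$ is $\prod_ib_i!$ times column $\mathbf b$ of $\mathbf T^{\otimes s}$.

**Lemma 7.** *Over $\mathbb F_p$, one can write $\mathbf T^{\otimes g}=\mathbf S+\mathbf U\mathbf W$, where the columns of $\mathbf S$ have weight at most $2^{O(g\lambda^{0.9}\log\lambda)}$ and $\mathbf W$ has $\rho\le h^g2^{-g\lambda^{0.13}}$ rows. The decomposition can be computed in time $N^{O(1)}$.*

**Factoring the grid matrix.** Let $\mathbf T_g=\mathbf T^{\otimes g}$. Telescoping gives
$$\mathbf T^{\otimes s}=\mathbf S^{\otimes c}+\sum_{i=1}^c\big(\mathbf I\otimes\mathbf U\otimes\mathbf T_g^{\otimes(c-i)}\big)\big(\mathbf S^{\otimes(i-1)}\otimes\mathbf W\otimes\mathbf I\big),\tag{5}$$
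where the two identity matrices have orders $h^{g(i-1)}$ and $R^{g(c-i)}$, respectively.

Stack $\mathbf S^{\otimes c}$ and the $c$ right-hand factors to form $\mathbf H_0$. Place an identity matrix and the $c$ left-hand factors side by side to form $\mathbf B_0$. Then $\mathbf T^{\otimes s}=\mathbf B_0\mathbf H_0$.

The matrix $\mathbf H_0$ has at least $h^s$ rows, and at most
$$h^s+c\rho R^{s-g}\le h^s\Big(1+c\,2^{-g\lambda^{0.13}}(R/h)^s\Big)=(1+o(1))K.$$
The last step uses $g\lambda^{0.13}\sim\lambda^{6.03}$ and $(R/h)^s=2^{O(\lambda^6\log\lambda)}$. Each column of $\mathbf H_0$ has weight at most
$$2^{O(s\lambda^{0.9}\log\lambda)}(1+ch^g)=2^{O(\lambda^{6.9}\log\lambda)}.$$

**Factoring $\mathbf V$.** For $a\in\mathbb F_p$, let $\mathbf a$ have coordinates $a_i=a^{h^{i-1}}\bmod p$. By Lemma 6, $\boldsymbol\nu(\mathbf a)=\mathbf T^{\otimes s}\mathbf v_a$ over $\mathbb F_p$ for a vector $\mathbf v_a$ of weight at most $2^{O(\lambda^6)}\log^4p$. Define column $a$ of $\mathbf H$ to be $\mathbf H_0\mathbf v_a$. By (1) and (4), its weight is at most
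$$\ell=2^{O(\lambda^{6.9}\log\lambda)}\log^4p=\Delta^{o(1)}.$$

Let $\boldsymbol\Sigma$ be the $h\times h$ matrix of Stirling numbers that converts falling factorials into powers. The entries of $\boldsymbol\Sigma^{\otimes s}\boldsymbol\nu(\mathbf a)$ are the products $\prod_ia_i^{e_i}$. Modulo $p$, these are exactly the powers $a^j$ with $0\le j<h^s$. Let $\mathbf B$ consist of the rows of $\boldsymbol\Sigma^{\otimes s}\mathbf B_0$ corresponding to $j=0,\dots,K$. Then $\mathbf V=\mathbf B\mathbf H$.

To multiply by $\mathbf B$, apply each Kronecker product one factor at a time. There are $O(c^2+s)$ non-identity factors in total, each with dimensions at most $R^g=K^{o(1)}$. Every intermediate vector has length at most $R^s=K^{1+o(1)}$. The time is therefore $K^{1+o(1)}$. All matrices above can be formed in time $N^{O(1)}$, which completes the proof of Lemma 1. ∎

## VII. Comparison Results

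Table I compares the leading terms of $m/K$ for $K=N^\theta$, with $\Delta=K$ in Theorem 1.

**Table I.** Tests per defective item for $K=N^\theta$.

| Scheme | Guarantee | Decoding | $m/K$ | $\theta=0.1$ | $\theta=0.25$ |
|---|---|---|---|---|---|
| Karimi et al. [1] | probabilistic | $O(K\log\frac NK)$ | $1.19(1-\theta)\log N$ | unbounded | unbounded |
| Hahn-Klimroth et al. [6] | probabilistic | $N^{O(1)}$ | $2(1+\sqrt\theta)^2/\theta$ | 34.6 | 18 |
| Random designs [3], [4] | probabilistic | exhaustive | $2(1-\theta)/\theta$ | 18 | 6 |
| Random designs [9] | perfect | exhaustive | $4(1-\theta)/\theta$ | 36 | 12 |
| **Theorem 1** | **perfect** | $K^{1+o(1)}$ | $2/\theta$ | **20** | **8** |

For $\Delta=K$, the ratio of our bound to that of [1] is $O\big(1/\log K+1/\log(N/K)\big)$. It tends to zero whenever (1) holds and $K/N\to0$.

The result has three limitations. For fixed $\theta$, a factor $1/(1-\theta)$ separates Theorems 1 and 3, and for $\theta>1/2$ the non-constructive bound of [9] is smaller than ours. The design of [1] is sparser than any design covered by (1). Finally, our $o(1)$ terms decay very slowly, so we claim no advantage at practical sizes.

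## References

[1] E. Karimi, F. Kazemi, A. Heidarzadeh, K. R. Narayanan, and A. Sprintson, "Sparse graph codes for non-adaptive quantitative group testing," arXiv:1901.07635, 2019.

[2] A. G. Djackov, "On a search model of false coins," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai 16, 1975.

[3] O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick, "On the parallel reconstruction from pooled data," in *Proc. IPDPS*, 2022.

[4] U. Feige and A. Lellouche, "Quantitative group testing and the rank of random matrices," arXiv:2006.09074, 2020.

[5] M. Hahn-Klimroth and N. Müller, "Near optimal efficient decoding from pooled data," in *Proc. COLT*, 2022.

[6] M. Hahn-Klimroth, R. van der Hofstad, N. Müller, and C. Riddlesden, "On a near-optimal and efficient algorithm for the sparse pooled data problem," arXiv:2312.14588, 2023.

[7] M. Soleymani and T. Javidi, "A non-adaptive algorithm for the quantitative group testing problem," in *Proc. COLT*, 2024.

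[8] A. G. D'yachkov and V. V. Rykov, "On a coding model for a multiple-access adder channel," *Probl. Inf. Transm.*, vol. 17, 1981.

[9] V. Grebinski and G. Kucherov, "Optimal reconstruction of graphs under the additive model," *Algorithmica*, vol. 28, 2000.

[10] V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429, 2017.

[11] H. A. Inan, P. Kairouz, and A. Özgür, "Sparse combinatorial group testing," arXiv:1711.05403, 2017.

[12] R. C. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Comment. Math. Helv.*, vol. 37, 1962.

[13] Z. Dvir, A. Golovnev, and O. Weinstein, "Static data structure lower bounds imply rigidity," in *Proc. STOC*, 2019.

[14] K. S. Kedlaya and C. Umans, "Fast polynomial factorization and modular composition," *SIAM J. Comput.*, vol. 40, 2011.

[15] V. Bhargava, S. Ghosh, M. Kumar, and C. K. Mohapatra, "Fast, algebraic multivariate multipoint evaluation in small characteristic and applications," arXiv:2111.07572, 2021.

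[16] Z. Dvir and A. Liu, "Fourier and circulant matrices are not rigid," *Theory Comput.*, vol. 16, 2020.

[17] J. Alman, "Kronecker products, low-depth circuits, and matrix rigidity," in *Proc. STOC*, 2021.

[18] B. Kivva, "Improved upper bounds for the rigidity of Kronecker products," in *Proc. MFCS*, 2021.

[19] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, vol. 8, 1965.

[20] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," in *Proc. COLT*, 2009.

[21] R. C. Baker and G. Harman, "Shifted primes without large prime factors," *Acta Arith.*, vol. 83, pp. 331–361, 1998.

[22] J. Maynard, "On the Brun–Titchmarsh theorem," *Acta Arith.*, vol. 157, 2013; arXiv:1201.1777.

[23] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

## Appendix: Proof of Lemmas

**Proof of Lemma 2.** Let $\beta=\lceil p/q\rceil$, $e=\lceil r\log\beta/\log q\rceil$ and $d=r+e$. The bound on $d$ follows from $\beta\le2p/q$. Define $\mathbf E=[\mathbf E'\mid\mathbf I_r]$, where
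$$E'_{ij}=\lfloor pq^j/\beta^i\rfloor,\qquad 1\le i\le r,\quad 0\le j<e.$$

Given $\mathbf u$, let $\bar u_i\in\{0,\dots,p-1\}$ represent $u_i-q$, and put $a_i=\lfloor\beta\bar u_i/p\rfloor$. The integer $Z=\sum_ia_i\beta^{i-1}$ is less than $\beta^r\le q^e$, so $Z=\sum_{j<e}w_jq^j$ with $0\le w_j<q$.

Both $\bar u_i/p$ and the fractional part of $Z/\beta^i$ lie in $[a_i/\beta,(a_i+1)/\beta)$. Hence $pZ/\beta^i=pk_i+\bar u_i+\delta_i$, with $k_i\in\mathbb Z$ and $|\delta_i|<p/\beta\le q$. Taking the floors into account,
$$\sum_jE'_{ij}w_j=pk_i+\bar u_i+\delta_i-\eta_i,\qquad 0\le\eta_i\le eq.$$
It follows that $w_i'=q-\delta_i+\eta_i$ is an integer in $[0,(e+2)q]\subseteq[0,dq]$, and that $\sum_jE'_{ij}w_j+w_i'\equiv u_i\pmod p$. Take $\mathbf w=(w_0,\dots,w_{e-1},w_1',\dots,w_r')$. ∎

**Proof of Lemma 3.** Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$, and index the $2^n$ coordinates by $z\in\mathbb F_2^n$. Put
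$$\tau=\lfloor n^{2/3}\rfloor,\qquad u=\lceil2\tau\log(n+1)\rceil+2,\qquad Q=2^{\lceil n/2\rceil-\tau-2u-1}.$$
Then $Q=2^{n/2-o(n)}$. Let $\mathcal B$ consist of the subsets whose size is within $\tau$ of $n/2$. Chebyshev's inequality gives $|\mathcal B|=(1-o(1))2^n$.

For $a\in\mathcal B$, define
$$(\boldsymbol\Psi\mathbf y)_a=-\sum_{z:\ z_i=1\ \forall i\notin a}(-1)^{a\cdot z}\,y(z).$$
Up to sign, $\boldsymbol\Psi$ consists of rows of $\left(\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right)^{\otimes n}$, so it can be applied with $O(n2^n)$ operations. It has two further properties.

(i) Let $\chi_v(z)=(-1)^{v\cdot z}$. If some $i\in a$ lies outside $v$, summing over $z_i$ gives $(\boldsymbol\Psi\chi_v)_a=0$. Thus $\boldsymbol\Psi\chi_v=\mathbf 0$ whenever $|v|<n/2-\tau$.

(ii) For $b\in\mathcal B$, let $\delta_b$ be the indicator of $\{z:z|_b=0\}$. If $b\not\subseteq a$, every term of $(\boldsymbol\Psi\delta_b)_a$ is zero. If $b\subsetneq a$, the terms cancel on summing over a coordinate in $a\setminus b$. If $a=b$, the value is $-1$. Thus $\boldsymbol\Psi\delta_b=-\mathbf e_b$.

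Fix $b\in\mathcal B$ and let $k=|b|$. Call $v\in\mathbb F_2^b$ *heavy* if $|v|\ge n/2-\tau$. A heavy vector has at most $2\tau$ zeros, so there are at most $(n+1)^{2\tau}\le2^{u-2}$ heavy vectors. We claim that $\mathbb F_2^b$ contains $u$-dimensional subspaces $C_1,\dots,C_Q$ that meet pairwise only in $0$ and whose duals contain no heavy vector.

To prove the claim, identify $\mathbb F_2^b$ with the field of $2^k$ elements and fix a $u$-dimensional subspace $C$. Choose a non-zero field element $\alpha$ uniformly at random, and let $v\ne0$. Then
$$\Pr[v\in\alpha C]=\frac{2^u-1}{2^k-1}\le2^{u-k},\qquad \Pr[v\perp\alpha C]=\frac{2^{k-u}-1}{2^k-1}\le2^{-u}.$$
For the second equality, note that $\alpha\mapsto v\cdot(\alpha\xi)$ is a non-zero linear form for each $\xi\ne0$. A basis of $C$ therefore imposes $u$ independent conditions on $\alpha$.

Suppose fewer than $Q$ subspaces have been chosen. The probability that $\alpha C$ cannot be added is at most $\frac14+Q2^{2u-k}\le\frac34$. A greedy search over $\alpha$ thus finds all $Q$ subspaces in time $2^{O(n)}$, proving the claim.

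Now define
$$\mathbf f(b,w)(z)=\sum_{j=1}^w\Big(\mathbf 1[z|_b\in C_j]-\delta_b(z)\Big).$$
The summands are indicators of disjoint sets, so $\mathbf f(b,w)$ is binary. The function $\mathbf 1[z|_b\in C_j]$ is the average of $\chi_v$ over $v\in C_j^\perp\subseteq\mathbb F_2^b$, so $\boldsymbol\Psi$ annihilates it by (i). Property (ii) then gives (2). ∎

**Proof of Lemma 4.** Divide the right nodes into classes of size at most $J$, indexed by $b\in\mathcal B$. Number the nodes of each class by distinct residues modulo $J$. We choose a shift $t_b$ for each class in turn and put its node number $i$ in slot $(i+t_b\bmod J,\ b)$.

A *conflict* is a left node together with a pair of its neighbors that share a block. Two nodes of the same class never share a block. Two nodes of different classes share a block for exactly one of the $J$ shifts of the later class. At each step, choose the shift that creates the fewest new conflicts. The total number of conflicts is then at most $p\binom\ell2/J\le p/2$. Every left node without a conflict is usable. ∎

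**Proof of Lemma 5.** Since $K<p$, the value $\sigma_0$ determines $k=|S|$. Newton's identities give
$$\prod_{a\in S}(1-aZ)\equiv\exp\Big(-\sum_{j=1}^k\sigma_jZ^j/j\Big)\pmod{Z^{k+1}},$$
where the exponential series is truncated at degree $k$. Newton iteration computes this polynomial in time $K(\log p)^{O(1)}$. Reversing its $k+1$ coefficients gives $F(Z)=\prod_{a\in S}(Z-a)$.

We find the roots by the standard quadratic-residue splitting method [23], with the shifts fixed in advance. Say that $\delta\in\mathbb F_p$ *separates* $a\ne a'$ if exactly one of $a+\delta$ and $a'+\delta$ is a non-zero square. As $\delta$ varies, $(a+\delta)/(a'+\delta)$ takes every non-square value. Hence at least $(p-1)/2\ge p/3$ shifts separate each pair. In time $p^{O(1)}$, greedy selection finds $O(\log p)$ shifts that together separate all pairs.

For each selected $\delta$, split every current factor of $F$ by its greatest common divisor with $(Z+\delta)^{(p-1)/2}-1$, computing the power modulo that factor. The degrees of the factors sum to $k$, so a round takes time $K(\log p)^{O(1)}$ with fast polynomial arithmetic [23]. After the last round, every factor is linear. ∎

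**Proof of Lemma 6.** By Newton's forward difference formula, the value at any integer of a polynomial of degree less than $t$ is an integer combination of its values at $0,\dots,t-1$. The coefficients do not depend on the polynomial.

Suppose the coordinates of $\mathbf a$ lie in $[0,2^L)$. Initially $L=L_0=\lceil\log p\rceil$.

If $L>\lambda^5$, let $t=\lceil\sqrt L\rceil$. Expanding in base $2^t$ gives $\mathbf a=\mathbf F(2^t)$, where each coordinate of $\mathbf F(z)$ is a polynomial of degree less than $t$ with integer coefficients in $[0,2^t)$. The entries of $\boldsymbol\nu(\mathbf F(z))$ have degree less than $Dt$. Hence $\boldsymbol\nu(\mathbf a)$ is an integer combination of the $Dt\le DL$ vectors $\boldsymbol\nu(\mathbf F(z))$ with $0\le z<Dt$.

The coordinates of these new points are non-negative and less than $(2Dt)^t$. Since $\lambda<L^{0.2}$, their bit length is
$$O\big(\sqrt L\,(\lambda+\log L)\big)=O(L^{0.7}).$$
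For large $K$ we may therefore replace $L$ by $\lfloor L^{3/4}\rfloor$.

Repeat this step on every term until $L\le\lambda^5$. As $L_0\le K$, there are $O(\log\log K)=O(\log\lambda)$ rounds. The successive values of $L$ have product at most $L_0^4$, so at most $D^{O(\log\lambda)}L_0^4$ terms arise.

Once $L\le\lambda^5$, write each remaining point as $\sum_{j<L}2^j\mathbf v_j$ with $\mathbf v_j\in\{0,1\}^s$. The entries of $\boldsymbol\nu\big(\sum_jz_j\mathbf v_j\big)$ have degree less than $D$ in each $z_j$. Interpolating in each variable over $\{0,\dots,D-1\}$ gives $D^L\le2^{O(\lambda^6)}$ terms, at points whose coordinates lie between $0$ and $DL<R$.

Multiplying the two counts proves the bound. Each step is an explicit interpolation, which gives the running time. ∎

**Proof of Lemma 7.** Call a square matrix $\mathbf G$ *graded* if there is an integer-valued function $\phi$ on its indices, with values in $[0,\lambda^{1/3}]$, such that
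$$G_{uv}\ne0\ \text{ and }\ u\ne v\quad\Longrightarrow\quad\phi(u)>\phi(v).$$
Diagonal matrices are graded. So are block-diagonal matrices whose blocks are upper or lower triangular of order at most $\lambda^{1/3}$.

For $t\mid p-1$, let $\mathbf F_t=(\zeta_t^{uv})_{u,v\in\mathbb Z_t}$, where $\zeta_t\in\mathbb F_p$ has order $t$. Its inverse is a scalar multiple of $\mathbf F_t$ with permuted rows.

*Step 1: for each $\pi=\pi_i$, the matrix $\mathbf F_\pi$ is a product of $O(1)$ permutation and graded matrices.* We have
$$\mathbf F_\pi=\begin{pmatrix}1&\mathbf 0\\\mathbf 1&\mathbf I\end{pmatrix}\begin{pmatrix}1&\mathbf 0\\\mathbf 0&\mathbf C'\end{pmatrix}\begin{pmatrix}1&\mathbf 1^{\mathsf T}\\\mathbf 0&\mathbf I\end{pmatrix},\qquad \mathbf C'=(\zeta_\pi^{uv}-1)_{u,v\ne0}.$$
The outer factors are graded, with $\phi$ taking values in $\{0,1\}$.

Order the rows of $\mathbf C'$ by the powers of a primitive root modulo $\pi$, and the columns by the powers of its inverse. This is Rader's reindexing, and it makes $\mathbf C'$ a circulant of order $\pi-1$. Since $\pi-1\mid p-1$, this circulant is diagonalized by $\mathbf F_{\pi-1}$. Adding a $1\times1$ identity block preserves both types of matrix, so it suffices to factor $\mathbf F_{\pi-1}$.

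The prime factors of $\pi-1$ are at most $\lambda^{0.33}$. Merge two factors whenever their product is at most $\lambda^{1/3}$. At most seven factors remain, because eight would give $\pi-1>\lambda^{4/3}$.

The Cooley–Tukey identity writes $\mathbf F_{t_1t_2}$ as a product of permutation matrices, a diagonal matrix, $\mathbf I\otimes\mathbf F_{t_1}$ and $\mathbf I\otimes\mathbf F_{t_2}$. At most six applications reduce all Fourier blocks to order at most $\lambda^{1/3}$. Gaussian elimination writes each such block as a permutation matrix times two triangular matrices. This completes Step 1.

*Step 2: embedding in a circulant.* Since $P\ge2R$, the Toeplitz matrix $\mathbf T$ is a submatrix of a circulant $\mathbf C$ of order $P$. Under the identification $\mathbb Z_P\cong\prod_i\mathbb Z_{\pi_i}$, the matrix $\mathbf C$ is diagonalized by $\bigotimes_i\mathbf F_{\pi_i}$.

Insert identity factors so that the factorizations from Step 1 all have the same length and alternate between permutation and graded matrices. Then $\mathbf C^{\otimes g}$ is a product of $O(1)$ matrices. Each is a permutation matrix, a diagonal matrix, or a Kronecker product of $gk\le2g\lambda$ graded matrices of order at most $\lambda^{1.1}$.

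*Step 3: decomposing a Kronecker product.* Let $\mathbf G=\bigotimes_j\mathbf G_j$ be such a product, with gradings $\phi_j$. Put $\Phi(u)=\sum_j\phi_j(u_j)$ and $\tau=g\lambda^{0.9}$. Call an index $u$ *typical* if $\Phi(u)$ is within $\tau$ of its mean over all indices. By Hoeffding's inequality, the fraction of atypical indices is at most
$$2\exp\Big(-\frac{2\tau^2}{2g\lambda\cdot\lambda^{2/3}}\Big)=2\exp\big(-g\lambda^{2/15}\big).$$
Setting all atypical rows and columns to zero therefore changes $\mathbf G$ by a matrix of rank at most $4P^g\exp(-g\lambda^{2/15})$.

For a remaining non-zero entry $(u,v)$, each coordinate with $u_j\ne v_j$ contributes at least $1$ to $\Phi(u)-\Phi(v)\le2\tau$. Thus $u$ and $v$ differ in at most $2\tau$ coordinates. Each remaining column has weight at most
$$(2g\lambda^{2.1}+1)^{2\tau}=2^{O(g\lambda^{0.9}\log\lambda)}.$$

*Step 4: multiplying the factors.* The identity
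$$(\mathbf S_1+\mathbf L_1)(\mathbf S_2+\mathbf L_2)=\mathbf S_1\mathbf S_2+\mathbf L_1(\mathbf S_2+\mathbf L_2)+\mathbf S_1\mathbf L_2$$
shows that the column-weight bounds of the sparse parts multiply, while the rank bounds of the remainders add. Hence $\mathbf C^{\otimes g}$ is a matrix of the required column weight plus a matrix of rank at most
$$O(P^g)\exp\big(-g\lambda^{2/15}\big)\le h^g2^{-g\lambda^{0.13}},$$
where we used $P\le h\lambda^{O(1)}$ and $2/15>0.13$.

Restrict this decomposition to the submatrix $\mathbf T^{\otimes g}$, and factor the low-rank part as $\mathbf U\mathbf W$ by Gaussian elimination. All matrices involved have order at most $P^g=K^{o(1)}$, which gives the running time. ∎
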